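# The Extra Cluster in Generalized $k$-Means: Sharp Penalties for Selecting the Number of Clusters in GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized $k$-means groups generalized linear models, and an information criterion chooses the number of groups. When a dispersion parameter is present, Zhang and Lin score $k$ clusters with the dispersion estimated from $k+1$ clusters. This article asks what the extra cluster does to the selection.

For regression with $K$ true clusters of $c$ objects each, we find the minimal penalty for every relative growth rate of $K$ and $c$. With a single dispersion estimate, it is an explicit quantity of order $c+\log K$. With the extra cluster, it falls to order $1+\sqrt{c/\log K}+c/K$. If $K$ is polynomial in the sample size $n$, then BIC tolerates clusters of size $o(\log^3 n)$ instead of $O(\log n)$. We also derive the limiting distribution of the selected number, which gives an exact formula for the success probability of AIC.

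For quasi-Poisson models the effect is reversed. The penalty must grow faster than $\sqrt n$ even for a fixed number of objects, and BIC is wrong with asymptotic probability at least $1/2$.

## 1 Introduction

Generalized $k$-means treats a data set with its own regression model as one object, and it groups objects whose coefficients agree. Zhang and Lin [22] developed the method for generalized linear models (GLMs) and used it to group COVID-19 time series. They choose the number of clusters by a generalized information criterion (GIC).

Their criterion has an unusual feature. The deviance of the best $k$ clusters is divided by a dispersion estimate taken from the best $k+1$ clusters. We call this the *look-ahead* criterion. It is offered as a remedy for bias, and their theory asks only that the dispersion estimate be consistent. It is natural to ask whether the extra cluster matters asymptotically. We show that it changes the order of the penalty that is needed, and that the direction of the change depends on the model.

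Several related topics have been studied. The gain from optimally splitting one normal sample was examined in [6, 10]. It is about $2/\pi$ per point and is asymptotically normal on the line. Information criteria for latent groups are common in panel data analysis [2, 19]. Their consistency theorems typically fix the number of groups and take a penalty that, on the deviance scale, exceeds the number of objects. Small groups are treated in [23], and cross-validation in [24].

The relative gain from one more cluster is Hartigan's index [9]. Its second-difference analogue has recently been analyzed for fixed $k$ under an unstructured null [15]. Spacings of extreme statistics have been used to count factors [13] and to test along the lasso path [12]. We know of no earlier sharp penalty for either clustering criterion below when the number of clusters grows.

We obtain four results. The first three concern regression with $K$ clusters of $c$ objects.

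1. With one fixed dispersion estimate, the penalty must exceed the largest spurious gain from splitting a true cluster. We give this threshold with its exact constant (Theorem 1).
2. With the look-ahead, the largest gain cancels, and the penalty only has to exceed differences between successive gains. We give matching sufficient and necessary conditions (Theorem 2).
3. At the critical order, the number of superfluous clusters has a limiting distribution with one parameter (Theorem 3).
4. For quasi-Poisson data with object-specific intercepts, the Pearson statistic moves by order $\sqrt n$ when a true cluster is split. This overwhelms BIC. Replacing the Pearson estimate by the deviance estimate restores consistency (Theorem 4).

These results also show that Theorem 2 and Corollary 1 of [22] do not hold as stated.

Section 2 defines the criteria and the models. Section 3 proves the results. Section 4 applies them to AIC and BIC, and Section 5 discusses their scope.

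## 2 Method

### 2.1 Generalized $k$-Means in GLMs

There are $N$ objects with $n_0$ observations each, and $n=Nn_0$. The true partition is $\{C_1,\dots,C_K\}$. For $i\in C_s$, the linear predictor is
$$\eta_{ij}=x_{ij1}^\top\beta_{i1}+x_{ij2}^\top\beta_{s2}.$$
The dimensions $q_1\ge0$ of $\beta_{i1}$ and $q\ge1$ of $\beta_{s2}$ are fixed.

Let $G_k^2$ be the smallest residual deviance over all partitions into $k$ clusters, and let $X_k^2$ be the Pearson statistic of that fit. Put
$$\nu_k=n-Nq_1-kq,\qquad \hat\phi_k=X_k^2/\nu_k,\qquad \Delta_k=G_k^2-G_{k+1}^2.$$

### 2.2 Generalized Information Criterion

Let $\tilde\phi$ be a consistent dispersion estimate that does not depend on $k$. For $\kappa\ge1$, the fixed and look-ahead criteria are
$$\mathrm{GIC}^0(k)=G_k^2/\tilde\phi+\kappa qk,\qquad \mathrm{GIC}^+(k)=G_k^2/\hat\phi_{k+1}+\kappa qk.$$
Their minimizers over $1\le k\le N-1$ are $\hat k^0$ and $\hat k^+$. AIC has $\kappa=2$ and BIC has $\kappa=\log n$. A selector is *consistent* if it equals $K$ with probability tending to one as $n_0\to\infty$.

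### 2.3 Specification

**Regression models.** The errors are independent $\mathcal N(0,\sigma^2)$, and each object has a fixed design of full column rank. We may take $\sigma=1$. As in Section 3 of [22], every true cluster has $c$ objects. Both $K\ge2$ and $c\ge2$ may vary with $n_0$. We write $L=\log K$.

Let $H_i^{-1}$ be the covariance matrix of the least squares estimate $\hat\beta_{i2}$ from object $i$ alone. We use the following conditions.

- **(C1)** There is a positive definite $H$ with $(1-\varepsilon)H\preceq H_i\preceq(1+\varepsilon)H$ for all $i$, where $\varepsilon^2(c+L)L\to0$.
- **(C2)** The separation $\rho^2=\min_{s\ne s'}(\beta_{s2}-\beta_{s'2})^\top H(\beta_{s2}-\beta_{s'2})$ satisfies $\liminf\rho^2/n_0>0$, and $\log N=o(n_0)$.
- **(C3)** $\kappa K=o(cn_0)$.

A common design satisfies (C1) with $\varepsilon=0$. Section 5 explains why a condition like (C3) is needed.

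In regression, $X_k^2=G_k^2$. Therefore
$$\mathrm{GIC}^+(k)=\nu_1+\lambda k+\Delta_k/\hat\phi_{k+1},\qquad \lambda=(\kappa-1)q.\tag{1}$$
Thus the look-ahead criterion is a penalized Hartigan index.

**Loglinear models.** Here $N$, the true partition and all parameters are fixed. We assume $K\ge1$ and $N\ge K+2$, and the cluster sizes are arbitrary.

- **(Q1)** The objects are independent, and the pairs $(x_{ij},y_{ij})$ are iid within each object. The covariates have a common bounded distribution on $\mathbb R^q$ with nonsingular covariance. The responses are nonnegative. For $i\in C_s$, their conditional mean is $\mu_{ij}=\exp(\alpha_i+x_{ij}^\top\beta_s)$ and their conditional variance is $\phi\mu_{ij}$, where $\phi>0$.
- **(Q2)** The $\beta_s$ are distinct and nonzero. Within each true cluster, different nonempty subsets have different averages of $w_i=e^{\alpha_i}$.

The last requirement holds for Lebesgue-almost every vector of intercepts. The fitted model has a free intercept for each object.

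## 3 Asymptotic Properties

### 3.1 Spurious Gains

Let $\Phi$ be the standard normal distribution function, and define
$$M(u)=\Phi'(u)/\Phi(u),\qquad I(u)=u^2/2+uM(u)-\log\{2\Phi(u)\}.$$
The quantity $1+M'(u)$ is the variance of a truncated normal distribution, so $u+M(u)$ is strictly increasing. Since $I'(u)=u\{1+M'(u)\}$, the function $I$ increases from $0$ to $\infty$ on $[0,\infty)$.

Let $u>0$ solve $I(u)=L/c$, and put
$$t=c\{u+M(u)\}^2,\qquad d=2\{1+M(u)/u\}.\tag{2}$$
These will be the size and the spacing of the largest spurious gains.

We have $I(u)\sim(1-2/\pi)u^2/2$ at zero and $I(u)\sim u^2/2$ at infinity. Also $(u+M)^2-2I=M^2+2\log(2\Phi)>0$. Hence
$$t\ge\max(2c/\pi,\,2L),\qquad t\asymp c+L,\qquad d\asymp\sqrt{1+c/L}.$$
If $L=o(c)$, then $t\sim2c/\pi$. If $c=o(L)$, then $t\sim2L$ and $d\to2$.

Let $z_1,\dots,z_c$ be iid copies of $Z\sim\mathcal N(0,I_q)$. Let $B(m)$ be their largest between-group sum of squares over partitions into at most $m+1$ groups, and put $T=B(1)$. We write $B_s$ and $T_s$ for $K$ independent copies. The population version is
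$$b(m)=q-\min_{\theta_0,\dots,\theta_m}\mathrm E\min_l|Z-\theta_l|^2.$$
The minimum is attained with $m+1$ cells of positive probability, and $b(m)$ increases strictly to $q$ [8, Sections 4 and 6].

The square root of an optimal quantization error is $1$-Lipschitz in the Wasserstein distance $W_2$. The $W_2$ distance from the empirical measure to $\mathcal N(0,I_q)$ tends to zero in probability, and it is a $c^{-1/2}$-Lipschitz function of the sample. Gaussian concentration therefore gives
$$\max_s\sup_m|B_s(m)/c-b(m)|\xrightarrow{P}0\qquad\text{if }L=o(c).\tag{3}$$

An *allocation of $j$* is a vector of $K$ nonnegative integers $m_s$ with sum $j$. Let $A^*(j)$ be the maximum of $\sum_sb(m_s)$ over such allocations. Define
$$\delta_K(j)=A^*(j+1)-A^*(j),\qquad \tau_K=\sup_{j\ge1}\frac{2/\pi-\delta_K(j)}{j}.\tag{4}$$

**Lemma 1.** *We have $b(1)=2/\pi$, and $b(m)<2m/\pi$ for $m\ge2$. Moreover,*
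$$\frac1{\pi^2qK}\le\tau_K\le\frac2{\pi K},$$
*and the supremum in (4) is attained in the range $K\le j\le7qK$.*

**Proof.** Among sets $S$ of probability $p=\Phi(w)$, a half-space maximizes $|\mathrm EZ1_S|$, with value $\Phi'(w)$. The function $\Phi'(w)^2/\{\Phi(w)\Phi(-w)\}$ has logarithmic derivative $\{-w+M(-w)\}-\{w+M(w)\}$, so its unique maximum is at $0$. Thus
$$|\mathrm EZ1_S|^2/p\le(2/\pi)(1-p),$$
with strict inequality unless $p=1/2$. Summing over the $m+1$ optimal cells gives $b(m)\le2m/\pi$, strictly for $m\ge2$. Two opposite half-spaces through the origin give equality for $m=1$.

It follows that $\delta_K(j)=2/\pi$ for $j<K$, which gives the upper bound on $\tau_K$. The $\delta_K(j)$ are nonnegative and sum to at most $qK$. So $\delta_K(j)<1/\pi$ for some $j\le\pi qK$, which gives the lower bound. Finally, terms with $j>7qK$ are below $2/(7\pi qK)<1/(\pi^2qK)$. $\diamondsuit$

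The variable $\sqrt{B(m)}$ is a maximum of norms of orthogonal projections, so it is a convex $1$-Lipschitz function of the sample. For such a function $f$, the map $y\mapsto\Phi^{-1}\{P(f\le y)\}$ is concave by Ehrhard's inequality [4]. Its slope is at least one by the Gaussian isoperimetric inequality. We can therefore write
$$\sqrt{B(m)}=g_m(\xi),\qquad \xi\sim\mathcal N(0,1),$$
with $g_m$ increasing, convex and $1$-Lipschitz. This use of Ehrhard's inequality is familiar from [1, 14]. Write $g=g_1$, and let $g'$ be its right derivative.

Define $\Gamma$ on $(0,\infty)$ by $\Gamma(x)=u+M(u)$, where $x^2=2I(u)$. Then $\Gamma'(x)=x/u$. In particular, $\Gamma(0+)=\sqrt{2/\pi}$ and $\Gamma'(0+)=\sqrt{1-2/\pi}$.

**Lemma 2.** *Let $c\to\infty$.*

*(a) For each $u>0$,*
$$c^{-1}\log P\big[T>c\{u+M(u)\}^2\big]\to-I(u).$$
*Consequently, $g(\sqrt c\,x)/\sqrt c\to\Gamma(x)$ for each $x>0$.*

*(b) We have $g(0)=\sqrt{2c/\pi}+O(1)$. For each fixed $w$,*
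$$\liminf\{g(w)-\sqrt{2c/\pi}\}\ge\sqrt{1-2/\pi}\,w.$$

**Proof.** Put $\ell_a(z)=a^\top z-|a|^2/2$ and
$$T'=2\max_{a,a'}\sum_i\max\{\ell_a(z_i),\ell_{a'}(z_i)\}.$$
Then $T'=T+c|\bar z|^2$. The last term is $\chi_q^2$ and is independent of $T$.

(a) Fix $\theta\in(0,1)$, put $\gamma=(1-\theta)/\theta$, and define
$$e^{\Lambda(\theta)}=\sup_{a,a'}\mathrm E\exp[\theta\max\{\ell_a(Z),\ell_{a'}(Z)\}].$$
The region where $\ell_a$ is the larger function is a half-space. For any set $S$,
$$\mathrm E\,e^{\theta\ell_a(Z)}1_S(Z)=e^{-\gamma|\theta a|^2/2}P(Z+\theta a\in S).$$
Components of $a$ parallel to the boundary of a half-space only reduce this value. Hence $e^{\Lambda(\theta)}$ is the supremum over $(u,u',w)\in\mathbb R^3$ of
$$e^{-\gamma u^2/2}\Phi(u+w)+e^{-\gamma u'^2/2}\Phi(u'-w).$$

This expression exceeds one when $w=0$ and $u=u'$ is small and positive. Its limit superior at infinity is at most one. So the supremum is attained at a critical point, where
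$$\gamma u=M(u+w),\qquad \gamma u'=M(u'-w),\qquad \gamma u^2+(u+w)^2=\gamma u'^2+(u'-w)^2.$$
The first two equations give $u+u'>0$. Factoring the third and dividing by $u+u'$ gives
$$(u+w)+M(u+w)=(u'-w)+M(u'-w).$$
Thus $u+w=u'-w$, and then $u=u'$ and $w=0$. With $u$ the unique solution of $\gamma u=M(u)$, we obtain
$$\Lambda(\theta)=\log\{2\Phi(u)\}-\gamma u^2/2,\qquad 2\Lambda'(\theta)=\{u+M(u)\}^2,\qquad \theta\Lambda'(\theta)-\Lambda(\theta)=I(u).$$
As $\theta$ increases from $0$ to $1$, $u$ increases from $0$ to $\infty$.

Fixing $a$ and $a'$ gives $\mathrm Ee^{\theta T'/2}\ge e^{c\Lambda(\theta)}$. For an upper bound, let $(S,S^c)$ be an optimal split with both parts nonempty. The function
$$F(a,a')=\sum_{S}\ell_a(z_l)+\sum_{S^c}\ell_{a'}(z_l)$$
is a concave quadratic with maximum $T'/2$ and curvature at most $c$. Therefore
$$\Big(\frac{2\pi}{\theta c}\Big)^qe^{\theta T'/2}\le\iint e^{\theta F}\le\sum_{i\ne j}\iint e^{\theta\ell_a(z_i)+\theta\ell_{a'}(z_j)}\prod_{l\ne i,j}e^{\theta\max\{\ell_a(z_l),\ell_{a'}(z_l)\}}\,da\,da'.$$
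Taking expectations gives
$$\mathrm Ee^{\theta T'/2}\le c^{q+2}(1-\theta)^{-q}e^{(c-2)\Lambda(\theta)}.$$
So $c^{-1}\log\mathrm Ee^{\theta T/2}\to\Lambda(\theta)$ on $(0,1)$.

When such a limit is differentiable and strictly convex on an interval of positive $\theta$, the local Gärtner–Ellis theorem [16] gives
$$c^{-1}\log P\{T/2>c\Lambda'(\theta)\}\to\Lambda(\theta)-\theta\Lambda'(\theta).$$
This is the first claim. The second follows by monotonicity, since $c^{-1}\log\Phi(-\sqrt c\,x)\to-x^2/2$.

(b) Opposite centers on the first coordinate axis give $\sqrt{T'}\ge c^{-1/2}\sum_i|z_{i1}|$. The central limit theorem yields the lower bounds.

For the upper bound, choose $\eta>0$ so small that at most $e^{c/8}$ splits have a part of size below $\eta c$. Each split has gain above $c/2$ with probability $e^{-c/4+o(c)}$. On the other hand, $T>c/2$ with probability tending to one. Hence, with probability tending to one, both optimal parts have size at least $\eta c$, and both optimal centers have squared norm at most $2q/\eta$.

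On this compact set, the functions $2\max(\ell_a,\ell_{a'})$ form a Lipschitz parametric class, which is Donsker [20, Example 19.7]. Their means are at most $b(1)=2/\pi$. Thus $T'\le2c/\pi+O_p(\sqrt c)$. $\diamondsuit$

Let $T_{(1)}\ge\dots\ge T_{(K)}$ be the ordered $T_s$. Let $E_1,E_2,\dots$ be iid standard exponential variables, and put
$$Y_0=0,\qquad Y_j=\sum_{i=1}^jE_i/i.$$

**Lemma 3.**

*(a) If $N\to\infty$, then $T_{(1)}/t\xrightarrow{P}1$.*

*(b) If $K\to\infty$, then $\{(T_{(1)}-T_{(j+1)})/d\}_{j\ge0}$ converges to $(Y_j)_{j\ge0}$ in finite-dimensional distributions. Also $T_{(j)}/t\xrightarrow{P}1$ for each fixed $j$.*

*(c) Put $S(j_0)=\max_{j_0\le j<K}(T_{(1)}-T_{(j+1)})/(jd)$. Then $S(1)=O_p(1)$. If $K\to\infty$, then for every $\eta>0$,*
$$\lim_{j_0\to\infty}\limsup P\{S(j_0)>\eta\}=0.$$

*(d) If $N\to\infty$ and $m\ge2$ is fixed, then there is $\eta>0$ with*
$$P\{\max_sB_s(m)\le(1-\eta)mt\}\to1.$$

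**Proof.** Put $v=\sqrt{2L}$ and $x=v/\sqrt c$, so that $\sqrt t=\sqrt c\,\Gamma(x)$. By passing to subsequences, we may assume that $x\to x_0\in[0,\infty]$, and that each of $K$ and $c$ is constant or divergent. We claim that, whenever $w/v\to1$,
$$g(w)\sim\sqrt t\quad\text{if }N\to\infty,\qquad\qquad g'(w)\sim x/u\quad\text{if }K\to\infty.\tag{5}$$

If $x_0=\infty$, then $g(0)=O(\sqrt c)=o(v)$ and $w\le g(w)\le g(0)+w$. The lower bound holds because $\sqrt T$ dominates a standard normal contrast. Convexity gives $1\ge g'(w)\ge\{g(w)-g(0)\}/w\to1$. This proves (5) in this case.

If $0<x_0<\infty$, use Lemma 2(a). When convex functions converge to a differentiable limit, their derivatives converge locally uniformly.

If $x_0=0$, the first part of (5) follows from Lemma 2(b) and the Lipschitz property. For fixed $w_0,\eta>0$, eventually
$$\{g(w_0)-g(0)\}/w_0\le g'(w)\le g'(\eta\sqrt c)\to\Gamma'(\eta).$$
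Let $w_0\to\infty$ and $\eta\to0$. Lemma 2(b) then gives $g'(w)\to\sqrt{1-2/\pi}$. This completes the proof of (5).

(a) Write $T_{(j)}=g(\xi_{(j)})^2$. Since $\xi_{(1)}=v+O_p(1)$ and $t\to\infty$, the claim follows from (5) and the Lipschitz property.

(b) The variables $-\log\Phi(-\xi_s)$ are standard exponential. By Rényi's representation of exponential order statistics, we may take
$$Y_j=\int_{\xi_{(j+1)}}^{\xi_{(1)}}M(-w)\,dw,\qquad j<K.\tag{6}$$
For fixed $j$, we have $\xi_{(j)}/v\xrightarrow{P}1$. Also $M(-w)\sim w$ at infinity. Hence (5) gives $T_{(j)}/t\xrightarrow{P}1$ and
$$T_{(1)}-T_{(j+1)}=\int_{\xi_{(j+1)}}^{\xi_{(1)}}2gg'=\{1+o_p(1)\}\frac{2\sqrt t\,x}{uv}Y_j=\{1+o_p(1)\}\,dY_j.$$

(c) The Lipschitz property and $T_{(1)}=O_p(c+L)$ give, uniformly in $j$,
$$T_{(1)}-T_{(j+1)}\le O_p(d\sqrt L)\,(\xi_{(1)}-\xi_{(j+1)}).$$
This suffices if $K$ is constant.

Suppose that $K\to\infty$. With probability tending to one, $\xi_{(j+1)}\ge\sqrt L/2$ for all $j\le\sqrt K$. Since $M(-w)\ge w$, equation (6) bounds the corresponding terms of $S$ by $O_p(1)Y_j/j$. The terms with $j>\sqrt K$ are uniformly $O_p(L/\sqrt K)$. The claim follows because $Y_j/j\to0$ almost surely.

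(d) As in (a), it suffices to prove $\limsup g_m(v)^2/(mt)<1$. A union bound over partitions gives
$$P\{\sqrt{B(m)}>\sqrt{mq}+y\}\le(m+1)^ce^{-y^2/2}.$$
So, if $w\to\infty$ and $w\ge\frac32\sqrt c$,
$$\limsup g_m(w)^2/w^2\le1+\tfrac89\log(m+1)<m.\tag{7}$$
Since $t\ge v^2$, this settles the case $x_0>3/2$.

Otherwise $c\to\infty$. The function $\Gamma$ is a limit of convex functions, so it lies above the line
$$\Gamma_0(y)=\sqrt{2/\pi}+\sqrt{1-2/\pi}\,y.$$
Consider the inequality
$$\limsup g_m(\sqrt c\,y)/\sqrt c<\sqrt m\,\Gamma_0(y).$$
It holds at $y=0$ by (3) and Lemma 1. It holds at $y=3/2$ by (7), because $\Gamma_0(3/2)>3/2$. By convexity of $g_m$, it holds with a uniform margin on $[0,3/2]$, which contains $x_0$. $\diamondsuit$

The next lemma controls increments of optimal allocations uniformly in $K$, without assuming that $b$ is concave. Its proof is a one-dimensional version of the Steinitz proximity argument in integer programming [5].

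**Lemma 4.** *There are $\eta_0,C>0$, depending only on $q$, with the following property. Suppose that $\sup_{s,m}|f_s(m)-b(m)|\le\eta\le\eta_0$. Let $A^f(j)$ be the maximum of $\sum_sf_s(m_s)$ over allocations of $j$. Then*
$$|A^f(j+1)-A^f(j)-\delta_K(j)|\le C\eta\qquad\text{for all }j\le7qK.$$

**Proof.** Every allocation under consideration has an entry at most $7q+1$. The increments of $b$ are positive and tend to zero. Thus, for some integer $r$ and all small $\eta$, moving a unit from an entry above $r$ to an entry at most $7q+1$ improves either objective. So all optimal allocations have entries at most $r$.

Take two such allocations $m,m'$ whose totals differ by $e\in\{0,1\}$. List the nonzero differences $m_s'-m_s$ as follows: take a positive one when the running sum is at most zero, and a negative one otherwise. This is possible until the list is exhausted, and the running sums stay in $(-r,r]$. By the pigeonhole principle, any $2r$ consecutive terms contain a block with sum zero. Removing such blocks repeatedly divides the differences into blocks of size at most $2r$. One block has sum $e$ and the others have sum zero.

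Let $m$ be $f$-optimal at $j$. If it is not $b$-optimal, compare it with a $b$-optimal allocation. Some zero-sum block improves its $b$-value. There are finitely many possible block gains, so this gain is at least a positive constant. For small $\eta$, the same block improves the $f$-value, which is a contradiction.

Hence $m$ is optimal for both objectives. For either objective, compare $m$ with an optimum at $j+1$. No zero-sum block improves $m$. So the increment from $j$ to $j+1$ equals the best gain from changing at most $2r$ entries of $m$ with net change one. These gains differ between the two objectives by at most $4r\eta$. $\diamondsuit$

### 3.2 Regression Models

Let $\tilde B_s(m)$ be the largest reduction in deviance from dividing $C_s$ into at most $m+1$ parts. Let $A(j)$ be the maximum of $\sum_s\tilde B_s(m_s)$ over allocations of $j$.

**Lemma 5.** *Assume (C1) and (C2).*

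*(a) There are independent copies $B_s$ of $B$ with $\sup_{s,m}|\tilde B_s(m)-B_s(m)|=o_p(d)$. All $\tilde B_s(m)$ lie in $[0,V]$ for a variable $V=O_p(c+L)$.*

*(b) With probability tending to one, every optimal partition with $k\ge K$ clusters refines the true partition. In that event, $G_K^2-G_{K+j}^2=A(j)$ for $0\le j\le N-K$.*

*(c) There is $\gamma>0$ such that, with probability tending to one, both $\Delta_k$ and $\Delta_k/\hat\phi_{k+1}$ exceed $\gamma cn_0$ for all $k<K$.*

**Proof.** Put $\hat\theta_i=H^{1/2}\hat\beta_{i2}$, $\theta_s=H^{1/2}\beta_{s2}$ and $\tilde H_i=H^{-1/2}H_iH^{-1/2}$. Then $G_k^2=R+W_k$, where $R\sim\chi^2_{\nu_N}$ and
$$W_k=\min_{|\Theta|\le k}\sum_i\min_{\theta\in\Theta}|\tilde H_i^{1/2}(\hat\theta_i-\theta)|^2.$$
The vectors $z_i=\tilde H_i^{1/2}(\hat\theta_i-\theta_s)$, $i\in C_s$, are iid standard normal.

(a) Compute $B_s$ from $(z_i)_{i\in C_s}$, and let $V=\max_s\sum_{C_s}|z_i|^2$. The cost of a subset $S\subset C_s$ is
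$$\min_\theta\sum_S|\tilde H_i^{1/2}(\tilde H_i^{-1/2}z_i-\theta)|^2.$$
It is at most $\sum_S|z_i|^2$, and it differs from $\min_\theta\sum_S|z_i-\theta|^2$ by $O(\varepsilon)\sum_S|z_i|^2$. By (C1), $\varepsilon V=o_p(d)$.

(b) Let $r=\max_s\max_{i\in C_s}|\hat\theta_i-\theta_s|$. By (C2), $r=o_p(\rho)$. We work on the event that $r/\rho$ is sufficiently small, and we recall that $\varepsilon\to0$.

Take an optimal set of $k$ centers. Call $s$ *uncovered* if no center is within $\rho/4$ of $\theta_s$. Adding an uncovered $\theta_s$ lowers the cost on $C_s$ by at least
$$c\{(1-\varepsilon)(\rho/4-r)^2-(1+\varepsilon)r^2\}\ge c\rho^2/20.$$

Suppose that $h$ indices are uncovered, and add all their centers. Each object of $C_s$ now has its best centers within $\rho/3$ of $\theta_s$. The induced partition therefore refines the truth. If $k\ge K$, at most $h$ merges within true clusters reduce it to at most $k$ parts. Each merge costs at most $2cr^2<c\rho^2/20$. Optimality forces $h=0$, so the original partition refines the truth.

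(c) If $k<K$, some index is uncovered, so $\Delta_k\ge c\rho^2/20$. Adding the best one of the $K$ centers that attain $W_K$ also gives $\Delta_k\ge(W_k-W_K)/K$. Hence $G_{k+1}^2\le G_K^2+K\Delta_k$, and
$$\frac{\Delta_k}{\hat\phi_{k+1}}\ge\frac{\nu_K}{20G_K^2/(c\rho^2)+K}.$$
By (b), $G_K^2/n\xrightarrow{P}1$. Since $n=Kcn_0$, the claim follows. $\diamondsuit$

**Theorem 1 (fixed dispersion).** *Assume (C1), (C2), $N\to\infty$ and $\kappa=o(cn_0)$. Let $t$ be given by (2). If $\liminf\kappa q/t>1$, then $\hat k^0$ is consistent. If $\limsup\kappa q/t<1$, then $P(\hat k^0>K)\to1$.*

**Proof.** Lemma 5(c) excludes $k<K$. For larger $k$, we have
$$\mathrm{GIC}^0(K+j)-\mathrm{GIC}^0(K)=\kappa qj-A(j)/\tilde\phi,$$
and
$$\max_s\tilde B_s(1)\le\max_{j\ge1}A(j)/j\le\max_{s,\,m\ge1}\tilde B_s(m)/m.$$
The terms with $m>m_0$ are at most $V/m_0=O_p(t)/m_0$. Lemma 3(a) and (d) handle $m\le m_0$. Letting $m_0\to\infty$ gives $\max_jA(j)/j=t\{1+o_p(1)\}$. $\diamondsuit$

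For the look-ahead criterion, put $D_j=\Delta_K-\Delta_{K+j}$ for $1\le j\le N-K-1$.

**Lemma 6.** *Assume (C1)–(C3). Then $P(\hat k^+<K)\to0$. Uniformly in $j$,*
$$\mathrm{GIC}^+(K+j)-\mathrm{GIC}^+(K)=\lambda j-D_j/\hat\phi_{K+1}+j\,o_p(1+c/K),\tag{8}$$
*where $\hat\phi_{K+1}\xrightarrow{P}1$. Also uniformly in $j$,*
$$D_j\le T_{(1)}-T_{(j+1)}+o_p(d)\quad(j<K),\qquad\quad D_j\le T_{(1)}+o_p(d)\quad(j\ge K).\tag{9}$$
*If $K\to\infty$, then $D_j=T_{(1)}-T_{(j+1)}+o_p(d)$ for each fixed $j$.*

**Proof.** We work on the events in Lemma 5. For $k\ge K$, we have $R\le G_k^2\le G_K^2$, so $\hat\phi_k\xrightarrow{P}1$ uniformly. Removing one unit from an optimal allocation shows that $\Delta_k\le V$ for these $k$. Thus $\mathrm{GIC}^+(K)-\nu_1=o_p(cn_0)$ by (1), (C2) and (C3). Lemma 5(c) then excludes $k<K$.

By (1), the remainder in (8) is $\Delta_{K+j}(1/\hat\phi_{K+j+1}-1/\hat\phi_{K+1})$. Its absolute value is at most
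$$V\Big(\frac{jq}R+\frac{njV}{R^2}\Big)=j\,O_p\Big\{\frac{(c+L)^2}{Kcn_0}\Big\}=j\,o_p(1+c/K).$$

Let $\tilde T_{(j)}$ be the ordered values of $\tilde B_s(1)$. Then $\Delta_K=\tilde T_{(1)}$. If $j<K$, an allocation of $j$ leaves one of the top $j+1$ clusters untouched, so $\Delta_{K+j}\ge\tilde T_{(j+1)}$. Together with $\Delta_{K+j}\ge0$, this gives (9).

Finally, let $K\to\infty$ and fix $j$. By Lemma 3(b) and (d), with probability tending to one, $\tilde B_s(m)<m\tilde T_{(j)}$ for all $s$ and all $2\le m\le j$. An allocation of $j$ with an entry $m\ge2$ is then improved by spreading those units over $m$ of the top $j$ clusters not used by its other entries. Hence $A(j)=\sum_{i\le j}\tilde T_{(i)}$, which gives the last claim. $\diamondsuit$

**Theorem 2 (look-ahead).** *Assume (C1)–(C3). Let $\lambda=(\kappa-1)q$, and let $d$ and $\tau_K$ be given by (2) and (4). The selector $\hat k^+$ is consistent if*
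$$\lambda/d\to\infty\qquad\text{and}\qquad\liminf\frac{\lambda}{c\tau_K}>1.$$
*It is not consistent if $\liminf\lambda/d<\infty$ or if $\liminf\lambda/(c\tau_K)<1$.*

**Proof.** By passing to subsequences, it suffices to treat two cases.

*Case 1: $c/K=O(d)$.* By (9) and Lemma 3(c),
$$\max_jD_j/j\le O_p(d)+O_p\{(c+L)/K\}=O_p(d).$$
The remainder in (8) is $j\,o_p(d)$. Hence $\lambda/d\to\infty$ implies consistency.

In this case $c\tau_K=O(d)$, so either failure condition gives $\lambda=O(d)$ along a subsequence. It is then enough to show that $D_1/d$ has a limiting distribution that is unbounded above. If $K\to\infty$, the limit is exponential by Lemmas 3(b) and 6.

If $K$ is bounded, then so is $c$, and we may take both to be constant. Then $D_1=2A(1)-A(2)$ converges in distribution to a continuous function of $(z_1,\dots,z_N)$ that is homogeneous of degree two. This function is positive when exactly one $z_i$ is nonzero, so the limit is unbounded above.

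*Case 2: $c/(Kd)\to\infty$.* Here $c/K\to\infty$ and $L=o(c)$. We consider three ranges of $j$.

- For $j<K$, (9) and Lemma 3(c) give $D_j/j\le O_p(d)=o_p(c/K)$.
- For $j>7qK$, (9) and (3) give $D_j/j\le\{2/\pi+o_p(1)\}c/(7qK)$.
- For $K\le j\le7qK$, apply (3) and Lemma 4 to $f_s=\tilde B_s/c$. Uniformly in $j$, we get $D_j=c\{2/\pi-\delta_K(j)\}+o_p(c)$.

By Lemma 1, $\max_jD_j/j=c\tau_K\{1+o_p(1)\}$. Equation (8) now gives
$$\min_j\frac{\mathrm{GIC}^+(K+j)-\mathrm{GIC}^+(K)}j=\lambda-c\tau_K\{1+o_p(1)\}.$$
Since $d=o(c\tau_K)$, both assertions follow. $\diamondsuit$

By Lemma 5(b), a consistent selector also recovers the true partition. We next describe the selector when $\lambda$ has exactly the order of $d$.

A *parking function* of length $m-1$ is a sequence of positive integers whose $i$th smallest entry is at most $i$. Summing over these sequences $\omega$, define
$$J_m(p)=\sum_\omega p^{\binom m2-\sum_i\omega_i}.$$
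This is the inversion polynomial of labeled trees on $m$ vertices [11]. The first values are
$$J_1=J_2=1,\qquad J_3=2+p,\qquad J_4=6+6p+3p^2+p^3.$$

**Theorem 3 (critical penalty).** *Assume (C1)–(C3), $K\to\infty$, $c\log K=o(K^2)$ and $\lambda/d\to a\in(0,\infty)$. Then $\hat k^+-K$ converges in distribution to*
$$\arg\min_{j\ge0}\,(aj-Y_j).$$
*With $p=e^{-a}$,*
$$P(\hat k^+=K)\to1-\sum_{m\ge1}p^{m(m+1)/2}(1-p)^{m-1}J_m(p).\tag{10}$$

**Proof.** The assumptions give $(c+L)/K=o(d)$. By Lemmas 3(b) and 6, the process
$$\{\mathrm{GIC}^+(K+j)-\mathrm{GIC}^+(K)\}/d$$
converges to $(aj-Y_j)$ in finite-dimensional distributions. By (9) and Lemma 3(c), the probability that it is nonpositive at some $j\ge j_0$ is asymptotically small when $j_0$ is large. The limit process tends to infinity and has a unique minimizer almost surely. This proves the first claim.

The minimizer is nonzero exactly when $Y_m>am$ for some $m$, up to a null event. Let $P_m$ be the probability that this first happens at $m$. Multiply the density of $(Y_1,\dots,Y_{m-1})$ by the conditional probability $e^{-m(am-y_{m-1})}$ that $Y_m>am$. We obtain
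$$P_m=(m-1)!\,p^{m^2}\int_{0<y_1<\dots<y_{m-1},\ y_i\le ai}e^{y_1+\dots+y_{m-1}}\,dy.$$

Dropping the ordering absorbs the factorial. As in [18], the resulting region is the disjoint union of the boxes $\prod_i(a(\omega_i-1),a\omega_i]$ over parking functions $\omega$. Each box contributes $(1-p)^{m-1}p^{-\sum_i\omega_i}$. Since $m^2-\binom m2=m(m+1)/2$, summing the $P_m$ gives (10). $\diamondsuit$

### 3.3 Loglinear Models

Identity (1) used the equality of the deviance and the Pearson statistic. In a loglinear model the fit minimizes the deviance, but it does not minimize the Pearson statistic. The latter therefore reacts to a spurious split at first order.

**Theorem 4 (quasi-Poisson).** *Assume (Q1) and (Q2).*

*(a) If $\kappa/\sqrt{n_0}\to\zeta\in[0,\infty)$, then $P\{\mathrm{GIC}^+(K+1)<\mathrm{GIC}^+(K)\}$ has a positive limit. The limit is $1/2$ when $\zeta=0$.*

*(b) If $\kappa/\sqrt{n_0}\to\infty$, then $P(\hat k^+>K)\to0$.*

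*(c) If $\hat\phi_{k+1}$ is replaced by $G_{k+1}^2/\nu_{k+1}$, then $\hat k^+$ is consistent whenever $\kappa\to\infty$ and $\kappa=o(n_0)$.*

**Proof.** There are finitely many partitions $\mathcal P$. For each of them, the average Poisson quasi-loglikelihood is concave and has a strictly concave limit that tends to $-\infty$ at infinity. The usual consistency and quadratic expansion of smooth M-estimators therefore apply [20, Chapter 5].

In particular, $G^2(\mathcal P)/n$ converges in probability to a constant $\psi(\mathcal P)$. The smallest value $\psi_0$ is attained exactly by the refinements of the true partition, and $\psi_0>0$ because $\phi>0$. For $k\ge K$, we may therefore restrict attention to refinements. For these, $X^2(\mathcal P)/n\xrightarrow{P}\phi$.

We first expand the deviance. For $i\in C_s$, define
$$\bar x_s=\frac{\mathrm E\,xe^{x^\top\beta_s}}{\mathrm E\,e^{x^\top\beta_s}},\qquad \Sigma_s=\mathrm E(x-\bar x_s)(x-\bar x_s)^\top e^{x^\top\beta_s},\qquad U_i=\frac1{\sqrt{n_0}}\sum_j(y_{ij}-\mu_{ij})(x_{ij}-\bar x_s).$$
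The $U_i$ converge to independent $\mathcal N(0,\phi w_i\Sigma_s)$ vectors. Write the fitted linear predictor as
$$\hat\eta_{ij}=\log\mu_{ij}+n_0^{-1/2}\{a_i+(x_{ij}-\bar x_s)^\top h_i\}.$$
The information is block diagonal in $(a_i,h_i)$, so $a_i$ does not depend on $\mathcal P$, up to $o_p(1)$.

For a part $S\subset C_s$, let $U_S$ and $w_S$ be the sums of $U_i$ and $w_i$ over $S$. Then $h_i=(w_S\Sigma_s)^{-1}U_S+o_p(1)$ for $i\in S$. Up to a term common to all refinements,
$$G^2(\mathcal P)=-\sum_{S\in\mathcal P}U_S^\top(w_S\Sigma_s)^{-1}U_S+o_p(1).\tag{11}$$
Different refinements give different quadratic forms. So for almost every $U$, the leading term has a unique minimizer $\mathcal P_k(U)$ among refinements with $k$ parts. Moreover, $\mathcal P_k(-U)=\mathcal P_k(U)$.

We now expand the Pearson statistic. The derivative of $(y-e^\eta)^2/e^\eta$ at $\eta=\log\mu$ is $\mu-y^2/\mu$. Its conditional mean is $-\phi$. Apply the mean value theorem and the uniform law of large numbers. Up to a common term,
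$$X^2(\mathcal P)=\phi\sqrt{n_0}\,\mathcal L(\mathcal P)+o_p(\sqrt{n_0}),\qquad \mathcal L(\mathcal P)=\sum_{S\in\mathcal P}\frac{|S|}{w_S}(\bar x_s-\mathrm Ex)^\top\Sigma_s^{-1}U_S.\tag{12}$$

Strict convexity of the cumulant generating function of $x$ gives $\beta_s^\top(\bar x_s-\mathrm Ex)>0$, so $\bar x_s\ne\mathrm Ex$. The coefficient of $U_i$ in $\mathcal L(\mathcal P)$ thus determines the average weight of the part containing $i$. By (Q2), it determines that part. Hence different refinements give different linear forms.

Combining (11) and (12) gives, for $k>K$,
$$\frac{\mathrm{GIC}^+(k)-\mathrm{GIC}^+(K)}{\sqrt{n_0}}=\frac{\kappa q(k-K)}{\sqrt{n_0}}-\frac{\psi_0}\phi\{\mathcal L(\mathcal P_{k+1})-\mathcal L(\mathcal P_{K+1})\}+o_p(1).$$
The term in braces is $O_p(1)$, which proves (b).

For $k=K+1$, the term in braces is an odd, positively homogeneous function of $U$. Almost everywhere, it equals one of finitely many nonzero linear forms. Its limiting distribution is therefore symmetric, atomless and unbounded. This proves (a).

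For (c), identity (1) applies to the modified criterion. By (11), its last term is $O_p(1)$ for $k\ge K$. If $k<K$, a partition minimizing $\psi$ has a part that mixes true clusters. Some object in that part has a slope different from the limiting fitted slope, and isolating it strictly lowers $\psi$. The last term of (1) is then at least a positive multiple of $n$ with probability tending to one. The conditions on $\kappa$ give consistency. $\diamondsuit$

## 4 Application

We apply the theorems to the two usual choices of $\kappa$.

**Corollary 1 (BIC).** *Let $\kappa=\log n$. In (a)–(c), assume (C1)–(C3).*

*(a) If $\liminf c/\log n>\pi q/2$, then $P(\hat k^0=K)\to0$.*

*(b) If $K$ is fixed, then $\hat k^+$ is consistent when $\limsup c/\log n<q/\tau_K$, and it is not consistent when $\limsup c/\log n>q/\tau_K$.*

*(c) If $K\ge\log^2n$, then $\hat k^+$ is consistent if and only if $c=o(\log^2n\,\log K)$.*

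*(d) Under (Q1) and (Q2), $\limsup P(\hat k^+=K)\le1/2$.*

**Proof.** Part (a) follows from Theorem 1 and $t\ge2c/\pi$.

Since $\lambda\sim q\log n$, the condition $\lambda/d\to\infty$ is equivalent to $c=o(L\log^2n)$. This holds whenever $c=O(\log n)$, so Theorem 2 gives (b). If $K\ge\log^2n$, the same condition implies $c/K=o(\log\log n)$, so Theorem 2 also gives (c).

Part (d) is Theorem 4(a) with $\zeta=0$. $\diamondsuit$

Theorem 2 of [22] asserts consistency when $\kappa/\log c\to\infty$, and Corollary 1 of [22] applies this to BIC when $c=o(n_0)$. Consider the normal location model with means $1,\dots,K$, where $K=\lfloor\log n_0\rfloor$ and $c=\lfloor\log^4n_0\rfloor$. The hypotheses of those statements hold. By Theorems 1 and 2, neither version of BIC is consistent.

**Corollary 2 (AIC).** *Let $\kappa=2$, and assume (C1)–(C3), $K\to\infty$ and $c=o(\log K)$. Then $P(\hat k^0=K)\to0$, whereas $P(\hat k^+=K)$ converges to (10) with $p=e^{-q/2}$.*

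**Proof.** Here $t\to\infty$, $d\to2$ and $\lambda=q$. Apply Theorems 1 and 3. $\diamondsuit$

Summing the series gives the following limiting probabilities that AIC selects $K$.

| Criterion | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|
| Fixed dispersion | 0 | 0 | 0 |
| Look-ahead | 0.280 | 0.598 | 0.768 |

Formula (10) is a counterpart of the classical limiting distribution of AIC for nested models [17, 21]. Here it survives a search over all partitions of a diverging number of objects.

## 5 Discussion

The extra cluster changes what the information criterion measures. In regression, it cancels the largest spurious gain, and with it the usual $2\log K$ cost of multiple comparisons [7]. When $c=O(\log K)$, any diverging penalty that satisfies (C3) is sufficient.

The price is a limit on the number of clusters that can be found. Put $h=\log(G_1^2/G_N^2)$ and suppose that $\lambda>0$. For any integer $m$ with $h\le m<N$, some $k\le m$ has
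$$G_k^2/G_{k+1}^2\le e^{h/m}\le1+2h/m.$$
By (1), $\lambda\hat k^+\le\lambda m+2nh/m$. This inequality is trivial for $m\ge N$. Taking $m=\lceil h+\sqrt{2nh/\lambda}\,\rceil$ gives the deterministic bound
$$\hat k^+\le h+1+2\sqrt{2nh/\lambda}.$$
If $K\ge2h+2$, a correct selection therefore requires $\lambda K\le32hcn_0$. In that range, (C3) is necessary up to the logarithmic factor $h$.

For quasi-Poisson data, consistent estimation of the dispersion is not enough. The Pearson estimate is consistent for $\phi$, yet it makes BIC inconsistent. The deviance estimate need not be consistent for $\phi$, yet it makes BIC consistent. This supports the practical advice to use one dispersion estimate for all candidate models [3]. The COVID-19 analysis in [22] uses quasi-Poisson models with state-specific intercepts. Its covariates are time trends, however, so Theorem 4 does not by itself show that six clusters is the wrong answer.

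Our results concern globally optimal partitions, and a local search may produce different gains. The regression theorems assume equal cluster sizes and nearly equal designs. We have not treated the boundary cases $\kappa q\sim t$ and $\lambda\sim c\tau_K$. Theorem 4(b) excludes overestimation only. Sharp penalties for unequal clusters remain open.
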